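# ON HEAVY-TAILED DELAYS IN REINFORCEMENT LEARNING WITH VERIFIABLE REWARDS: AN OPTIMIZER DICHOTOMY AND A SHARP RECOVERY LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In reinforcement learning with verifiable rewards (RLVR), a regression makes the next informative sample harder to obtain. Recent work shows that this effect can make the expected rollout cost infinite when success log-odds follow a prescribed signed walk. We determine when sampled policy gradients themselves produce the effect. For one prompt and an optimizer with fading memory, the answer depends only on the total displacement caused by an isolated gradient. Suppose this displacement is a positive multiple of a fixed linear image of the gradient, as for SGD, momentum, and norm clipping. Then, for every tame policy with bounded scores and every learning rate, a light-tailed number of updates implies that all moments of the rollout cost are finite. On separable autoregressive linear-softmax tasks, the cost from initial accuracy $\varepsilon$ has order $1/\varepsilon$ and satisfies a sharp log-normal tail bound. Every other optimizer in our class, including Adam and RMSProp, fails in dimension at least three. It has a separable task on which, for every small learning rate $\eta$, training succeeds after a light-tailed number of updates while the rollout cost has tail exponent at most $e^{-c/\eta}$.

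## 1 INTRODUCTION

Can a policy-gradient method that is certain to solve a task need infinitely many rollouts on average? Group-relative methods learn only from groups containing both a success and a failure (Shao et al., 2024). At success probability $p$, such a group costs about $1/p$ samples. Losing $m$ units of log-odds therefore multiplies the price of recovery by about $e^m$. Anonymous (2027) shows that this amplification can turn a light-tailed number of updates into a rollout cost with infinite mean.

That theorem takes the increments of the log-odds as given. In training, they are generated by a policy, a gradient estimator, and an optimizer. The softmax example in that paper concerns a single step, and its general budget bound assumes a drift inequality at every reachable state. This leaves open which training algorithms have heavy-tailed costs.

The starting point of our answer is that rare feedback simplifies the optimizer. When informative batches are far apart, its memory of one batch fades before the next arrives. Each gradient $g$ then produces a total displacement $h(g)$, which we call the *impulse response*. We call the optimizer *aligned* if $h(g)=\psi(g)Mg$ for a fixed matrix $M$ and a positive scalar function $\psi$. Alignment turns out to be the exact dividing line.

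- **No heavy-tailed amplification under alignment.** For every tame policy and every learning rate, an exponential tail for the update count gives finite rollout moments of all orders.
- **A sharp recovery law.** On separable linear-softmax tasks, aligned optimizers reach any fixed accuracy at a cost $T_\star$ with $\mathbb P(\varepsilon T_\star>t)\le Ce^{-c\log^2t}$, uniformly over initializations. The order $\log^2 t$ is attained.
- **Infinite mean cost for every other optimizer.** Each non-aligned optimizer has a separable task with a light-tailed update count and infinite mean cost at all small learning rates. The tail exponent tends to zero with the learning rate.

## 2 RELATED WORK

**Feedback cost in RLVR.** The question studied here, the distinction between update count and rollout count, and the conversion of downward excursions into long waits come from Anonymous (2027). Mousavi-Hosseini & Erdogdu (2026) bound reward queries for autoregressive linear policies under a margin condition. Their main bounds cover many prompts with explicit constants, using restricted step sizes and a lower bound on the behavior policy's success probability. We treat one prompt, and control how far the on-policy success probability can fall at any step size. Mei et al. (2024) prove almost-sure convergence of tabular gradient bandits at any learning rate. Such convergence alone does not determine expected cost.

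**Nonlinear optimizers.** Reddi et al. (2018) and Karimireddy et al. (2019) give failures of Adam and sign descent on convex problems. Kar (2026) shows that adaptive methods underestimate tokens whose arrivals outlast the optimizer's memory. Mukherjee et al. (2026) find empirically that SGD matches Adam in RLVR. Closest to our rigidity statement, Boudou et al. (2026) show that only positively affine aggregation rules always preserve monotonicity. Our criterion concerns rollout tails and admits nonlinear, biased rules such as norm clipping.

**Tame optimization.** Chain rules for definable functions underlie the analyses of Davis et al. (2020) and Bolte & Pauwels (2021). Schechtman (2024) proves such a rule for gradient limits of a definable family, and Pauwels (2021) reduces its verification to definable curves. Lemma 6 adapts these ideas to rescalings about arbitrary base points. We use it to estimate deep regressions at a fixed step size.

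## 3 PROBLEM FORMULATION

**The task.** Fix a prompt and a finite response set, which a verifier divides into nonempty sets $\mathcal Y_+$ and $\mathcal Y_-$. The policy $\pi_w$ is strictly positive, with $w\in\mathbb R^d$. Write
$$\ell_y(w)=\log\pi_w(y),\qquad p(w)=\pi_w(\mathcal Y_+),\qquad \theta(w)=\operatorname{logit}p(w).$$

A task is *linear-softmax* if responses are generated token by token up to a length cap, with next-token logits affine in $w$. The coefficients may depend arbitrarily on the prefix and token.

A task is *tame* if the functions $\ell_y$ are $C^1$, have bounded gradients, and are definable in an o-minimal expansion of the real exponential field. Definability covers finite formulas built from arithmetic, comparisons, $\exp$, and $\log$. Linear-softmax tasks are tame. So are feedforward networks with tanh, softplus, or SiLU activations in which one affine layer is trained.

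A task is *separable* if $\langle u,\nabla\theta(w)\rangle\ge\gamma$ for all $w$, for some unit vector $u$ and $\gamma>0$. With a unique correct response, the token-level margin of Mousavi-Hosseini & Erdogdu (2026) implies this, because it gives $\langle u,\nabla\log p\rangle\ge\gamma(1-p)$.

**The gradient.** Attempt $n$ samples $B\ge1$ independent groups of $K\ge2$ independent responses from $\pi_{w_n}$. A group with $k$ correct responses, $0<k<K$, contributes
$$a_k\Big(\frac1k\sum_{\text{correct}}\nabla\ell_y(w_n)-\frac1{K-k}\sum_{\text{incorrect}}\nabla\ell_y(w_n)\Big),\qquad a_k>0.$$
Other groups contribute zero, and $g_n$ is the average over groups. The choice $a_k=\sqrt{k(K-k)}/K$ gives on-policy GRPO without length normalization. Other choices give centered and leave-one-out estimators. We fix $K$, $B$, and $(a_k)$ throughout.

**The optimizer.** An optimizer computes $\Delta_n$ deterministically from $g_0,\dots,g_n$ and sets $w_{n+1}=w_n+\eta\Delta_n$. It is *admissible* if there is a continuous map $h:\mathbb R^d\to\mathbb R^d$ with the following properties.

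- **(O1) Ascent.** For some positive constants, $\langle g,h(g)\rangle\ge\kappa|g||h(g)|$ and $c_h\min\{1,|g|\}\le|h(g)|\le C_h|g|$.
- **(O2) Finite response.** There is no motion before the first nonzero gradient. If $n'\ge n$ and $g_{n+1}=\dots=g_{n'}=0$, then $\sum_{k=n}^{n'}|\Delta_k|\le H$.
- **(O3) Fading memory.** If also $n'\ge n+\tau$ and $g_n$ immediately follows $\tau$ zero gradients, then $|\sum_{k=n}^{n'}\Delta_k-h(g_n)|\le\omega(\tau)$, where $\omega(\tau)\to0$.

Here $H$ and $\omega$ may depend on a bound for the input gradients. The optimizer is *aligned* if
$$h(g)=\psi(g)Mg\quad(g\ne0),\qquad\psi(g)>0.\tag{1}$$

SGD, momentum, fixed positive definite preconditioning, norm clipping, and Adam with a single shared second moment are aligned. Coordinatewise Adam and RMSProp with a positive stabilizer are admissible, and are not aligned when $d\ge2$ (Appendix A).

**The two clocks.** Let $\varepsilon=p(w_0)<p_\star<1$. The activation time is $T_\star=\inf\{n:p(w_n)\ge p_\star\}$, and the rollout cost is $BKT_\star$. An *event* is an attempt containing a mixed group, and $N_\star$ counts the events before $T_\star$. We say that $N_\star$ has an *exponential tail* if $\mathbb P(N_\star>n)\le Ce^{-cn}$ for some $c,C>0$.

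## 4 MAIN RESULTS

We state the classification first, followed by the quantitative results that imply it.

### 4.1 One property of the optimizer decides the cost regime

**Theorem 1 (Optimizer dichotomy).** *For an admissible optimizer in dimension $d\ge3$, the following are equivalent.*

1. *The optimizer is aligned.*
2. *For every tame task, learning rate, initialization, and target, an exponential tail for $N_\star$ implies that all moments of $T_\star$ are finite.*
3. *For every separable linear-softmax task, learning rate, and target, there are $c,C>0$ such that $\mathbb P(\varepsilon T_\star>t)\le Ce^{-c\log^2t}$ for all initializations and all $t\ge1$.*
4. *For every separable one-token linear-softmax task, initialization, and target, there are arbitrarily small learning rates with $\mathbb ET_\star<\infty$.*

Theorems 2 and 3 give $1\Rightarrow2$ and $1\Rightarrow3\Rightarrow4$. Theorem 5 shows that statements 2 and 4 both fail without alignment.

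### 4.2 Aligned updates do not amplify regressions into heavy tails

**Theorem 2 (No amplification).** *Let the optimizer be admissible and aligned, and let the task be tame. At any learning rate, initialization, and target, if $N_\star$ has an exponential tail, then $\mathbb ET_\star^r<\infty$ for every $r>0$.*

Individual updates can still be harmful. The theorem rests on a statement about windows of $n$ events. When feedback is sufficiently rare, for every $\zeta>0$ the changes across a window satisfy
$$\Delta\theta\ \ge\ c_0\frac{|\Delta w|^2}{n}-\zeta n\tag{2}$$
except with probability $Ce^{-cn^2}$. A regression of depth proportional to $n$ requires order $n$ occurrences that each have exponentially small probability. In a signed walk, each downward step has constant probability.

**Definability is needed.** Take SGD with $d=B=1$, $K=2$, one correct response, and $\theta(w)=w$. Give two incorrect responses the conditional probabilities $\varrho(w)$ and $1-\varrho(w)$. Choose $\varrho$ smooth and 1-periodic, with $\varrho(0)=q>1/2$ and $\varrho'(0)=-2q(1-q)/(2q-1)$. If $\eta a_1=2q-1$ and $w_0$ is an integer, events move $\theta$ by $+1$ or $-1$ with probabilities $q$ and $1-q$. This is the independent signed walk of Anonymous (2027, Theorem 4), whose mean cost is infinite for $q\le e/(1+e)$.

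### 4.3 The recovery law at every learning rate

Separability removes the hypothesis on the event count.

**Theorem 3 (Sharp recovery law).** *Let the optimizer be admissible and aligned, and fix any $\eta>0$ and $p_\star\in(0,1)$.*

*(i) On a separable linear-softmax task, there are $c,C>0$ independent of $w_0$ such that*
$$\mathbb E(\varepsilon T_\star)^r\le e^{Cr^2}\quad(r\ge1),\qquad \mathbb P(\varepsilon T_\star>t)\le Ce^{-c\log^2t}\quad(t\ge1).$$

*(ii) On a separable tame task, if $h$ is linear, then $\sup_{w_0}\mathbb E(\varepsilon T_\star)^r<\infty$ for every $r\ge1$.*

*(iii) For $d\ge2$, some separable linear-softmax task and initialization have $\mathbb P(T_\star>t)\ge e^{-C\log^2t}$ for all large $t$.*

The first event alone takes at least $1/(BK\varepsilon)$ attempts on average. Thus the entire run costs a task-dependent constant times the wait for its first success.

### 4.4 Every other optimizer produces infinite mean cost

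The converse begins with a geometric fact.

**Proposition 4 (Reversal or alignment).** *Let $d\ge3$, and let $h$ be continuous with $\langle g,h(g)\rangle>0$ for $g\ne0$. If $h$ does not have the form (1), there are finitely many vectors $f_i$, positive weights $\lambda_i$ summing to one, a unit vector $u$, and $\gamma,\beta>0$ such that*
$$\langle f_i,u\rangle=\gamma\quad\text{for every }i,\qquad\sum_i\lambda_ih(f_i)=-\beta u.\tag{3}$$

Every gradient in (3) favors $u$, yet the average displacement opposes it. For example, Adam applies an odd increasing function $\varphi$ to each coordinate. The three cyclic shifts of $s(3,-1,-1)$ all favor $(1,1,1)$, while their displacements sum to $(\varphi(3s)-2\varphi(s))(1,1,1)$. For standard decay rates $\varphi$ is bounded, so this coefficient is negative for large $s$. The example is related to the stalling construction of Karimireddy et al. (2019).

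**Theorem 5 (Heavy tails without alignment).** *Let $d\ge3$, and let the optimizer be admissible but not aligned. There are a separable one-token linear-softmax task and $c>0$ with the following property. For every $0<\varepsilon<p_\star<1$, there is an initialization of accuracy $\varepsilon$ such that, for all sufficiently small $\eta$:*

*(i) $N_\star$ has an exponential tail and $T_\star<\infty$ almost surely.*

*(ii) With $\xi=e^{-c/\eta}$ and some $c_\eta>0$,*
$$\mathbb P(\varepsilon T_\star>t)\ge c_\eta\,t^{-\xi}\qquad(t\ge1).$$

*In particular, $\mathbb ET_\star^r=\infty$ for every $r\ge\xi$. If $\varepsilon$ is below a threshold independent of $\eta$, one can take $c_\eta=1/2$.*

The task uses the vectors $f_i$ as features of correct responses. Incorrect responses confine the policy near the mixture $\lambda$, where accuracy steadily falls. One additional correct response guarantees eventual escape. A smaller learning rate makes the confinement last longer, and hence makes the regression deeper.

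This applies to Adam for every choice of decay rates, positive stabilizer, group size, and batch size, with the task depending on these choices. On that same task, SGD and Adam with one shared second moment satisfy Theorem 3(i).

## 5 CONCLUSION

For one tame task, converting a light-tailed update count into a power-law rollout cost requires a non-aligned optimizer. In dimension at least three, every such optimizer exhibits the conversion on some separable task. Aligned optimizers instead obey a log-normal recovery bound on separable linear-softmax tasks.

The results assume one prompt, a constant learning rate, an optimizer step on every attempt, and no penalty or weight decay. Fully trained deep networks generally have unbounded scores and are not covered. The upper-bound constants come from compactness and are not explicit. Theorem 5 is a worst-case statement and does not predict that Adam is slow on typical tasks.

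# APPENDIX

## A Notation and the Event Process

**Logical dependencies.** Appendix B proves a chain rule. Appendix C derives (2) and Theorem 2, and Appendix D proves Theorem 3. Appendices E and F prove Proposition 4 and Theorem 5 independently of Appendices B–D. The positive constants $c,C$ may change between occurrences.

**Events.** Let $t_0<t_1<\cdots$ be the event times, with training continued past the target. They are finite almost surely, because (O2) confines the policy to a compact set during each wait. Put
$$W_j=w_{t_j},\quad G_j=g_{t_j},\quad p_j=p(W_j),\quad\theta_j=\theta(W_j),\quad\theta_\star=\operatorname{logit}p_\star.$$
Then $W_0=w_0$. With $J_\star=\inf\{j:p_j\ge p_\star\}$, we have $N_\star\le J_\star$ and $T_\star\le t_{N_\star}$.

Let $\mathcal F_j$ contain $t_j$ and all earlier samples. The run of non-events before an event is a *gap*. It is *long* if it has at least $\tau$ attempts and *short* otherwise, with $\tau$ chosen in each argument. An event is a *singleton* if its batch contains exactly one correct response. Write $\ell_y^\circ$ for the log-probability of $y$ conditional on its reward class. Four facts hold on every tame task.

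**(F1)** Between events $j$ and $j+1$, the parameter stays within $\eta H$ of $W_j$. Hence $\theta$ stays within $D=1+\eta H\sup|\nabla\theta|$ of $\theta_j$. If the gaps on both sides of event $j$ are long, then
$$|W_{j+1}-W_j-\eta h(G_j)|\le\eta\omega(\tau).$$

**(F2)** There are constants $0<a_-\le a_+$ such that
$$G_j=A_j\Big(\sum_{y\in\mathcal Y_+}\alpha_y\nabla\ell_y(W_j)-\sum_{y\in\mathcal Y_-}\alpha_y\nabla\ell_y(W_j)\Big),\qquad A_j\in[a_-,a_+].$$
On each class, $\alpha$ is a probability vector supported on the sampled responses. Given $\mathcal F_j$ and the rewards, the responses are independent with their class-conditional laws. Thus $\mathbb E[G_j\mid\mathcal F_j]=\mathbb E[A_j\mid\mathcal F_j]\nabla\theta(W_j)$.

**(F3)** An attempt at accuracy $p$ is an event with probability between $2p(1-p)$ and $\min\{BKp,1-2^{-BK}\}$. Event $j$ is therefore a singleton with conditional probability at least $(1-p_j)^{BK-1}$. Given its batch, the next gap is short with probability at most $C\tau p_j$, and long with probability at least $2^{-BK\tau}$.

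**(F4)** If $p_j<p_\star$, then $t_{j+1}-t_j$ is conditionally dominated by a geometric variable of mean $Ce^{-\theta_j}$. The same holds for $t_0$ with $\theta_0$. A union bound gives, for $m\ge0$,
$$\mathbb P(T_\star>t)\le\mathbb P(N_\star>n)+\mathbb P\Big(\min_{j\le n}\theta_j<\theta_0-m\Big)+(n+1)\exp\Big(1-\frac{c\,t\,e^{\theta_0-m}}{n+1}\Big).\tag{4}$$

**The impulse response of Adam.** Take $\beta_1,\beta_2\in[0,1)$ and stabilizer $\nu>0$, with or without bias correction. RMSProp has $\beta_1=0$. After $k$ zero gradients the step is $O(\beta_1^k)$, which gives (O2). After a long run of zero gradients, the buffers tend uniformly to zero and the correction factors tend to one. Geometric domination of the steps then gives (O3), with $h(g)_i=\varphi(g_i)$ and
$$\varphi(s)=\sum_{k\ge0}\frac{(1-\beta_1)\beta_1^k\,s}{\sqrt{(1-\beta_2)\beta_2^k}\,|s|+\nu}.$$

This function is odd and increasing, and it is bounded if $\beta_1^2<\beta_2$. The ratio $\varphi(s)/s$ decreases strictly from $1/\nu$ on $s>0$. Also $\langle g,h(g)\rangle\ge|g|_\infty|h(g)|_\infty\ge|g||h(g)|/d$. These facts give (O1).

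If (1) held, the coordinate axes would force $M$ to be diagonal, and $(1,\dots,1)$ would force it to be scalar. The vector $(2,1,0,\dots)$ would then give $\varphi(2)=2\varphi(1)$, which is false. If the second moment instead tracks $|g|^2$, then $h(g)=\varphi(|g|)g/|g|$, which is aligned.

## B A Chain Rule for Rescaled Policies

We use definable choice, $C^1$ cell decomposition, and the monotonicity theorem, each uniformly in parameters (van den Dries, 1998). We also use the following theorem: a Hausdorff limit of nonempty, uniformly bounded compact sets from one definable family is definable (Marker & Steinhorn, 1994; Lion & Speissegger, 2004).

**Lemma 6.** *Let $F$ be definable and $C^1$ with bounded gradient. For arbitrary $w^n\in\mathbb R^d$ and $m_n>0$, set*
$$F_n(x)=\frac{F(w^n+m_nx)-F(w^n)}{m_n}$$
*on a fixed closed ball. Along a subsequence, $F_n$ converges uniformly to a function $\bar F$ with the following property. For every Lipschitz curve $X$ in the ball, almost every $s$, and every sequence $x_n\to X(s)$ in the ball,*
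$$\langle\nabla F_n(x_n),X'(s)\rangle\to(\bar F\circ X)'(s).$$

*Proof.* The sets $\Gamma_n=\{(x,F_n(x),\nabla F_n(x))\}$ are uniformly bounded compact members of one definable family. Pass to a subsequence such that $F_n\to\bar F$ uniformly and $\Gamma_n\to\Gamma$ in Hausdorff distance. Then $\Gamma$ is definable, and its projection is the graph of $\bar F$. Put $\mathcal D(x)=\{v:(x,\bar F(x),v)\in\Gamma\}$.

*Definable arcs.* Let $(x,f,v):[a,b]\to\Gamma$ be definable and $C^1$. We claim
$$f(b)-f(a)=\int_a^b\langle v,dx\rangle.\tag{5}$$
Choose a nearest point $(x_n,f_n,v_n)(s)\in\Gamma_n$, definably in $s$ and the family parameters. These maps approximate the arc with uniform error $\delta_n\to0$. Outside a number of points bounded independently of $n$, they are $C^1$ with monotone coordinates on each remaining interval.

On each such interval, $df_n=\langle v_n,dx_n\rangle$. Replacing $v_n$ by $v$ in the integral costs $O(\delta_n)$, because the variation of $x_n$ is uniformly bounded. Replacing $x_n$ by $x$ costs $O(\delta_n)$ by integration by parts. Summing over the intervals proves (5).

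*Cells.* We next partition the ball into finitely many $C^1$ cells $S$ on which $\bar F$ is $C^1$ and
$$\langle v,e\rangle=d(\bar F|_S)(x)e\qquad\text{for all }x\in S,\ v\in\mathcal D(x),\ e\in T_xS.\tag{6}$$
Start with a cell on which $\bar F$ is $C^1$, and use its definable coordinates. Suppose (6) fails on a set of full dimension. It then fails in one fixed coordinate direction throughout a relatively open set. Choose a violating $v(x)$ definably and restrict it to a coordinate segment on which it is $C^1$. This contradicts (5).

The failing set therefore has smaller dimension. Property (6) passes to subcells of its complement, and induction on dimension handles the failing set.

*Lipschitz curves.* For almost every $s$, both $X$ and $\bar F\circ X$ are differentiable at $s$, and $s$ is not isolated in $X^{-1}(S)$ for the cell $S\ni X(s)$. Difference quotients within that set give $X'(s)\in T_{X(s)}S$ and $(\bar F\circ X)'(s)=d(\bar F|_S)X'(s)$. Every limit point of $\nabla F_n(x_n)$ lies in $\mathcal D(X(s))$, so (6) finishes the proof. □

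## C Regressions under Aligned Optimizers

Assume a tame task and an aligned optimizer, and fix $\eta$. By (O1), $\langle M^{-1}v,v\rangle\ge\mu|v|^2$ for some $\mu>0$. Also $\psi$ is bounded above and away from zero on bounded sets. We set $\psi(0)=1$.

In a window from event $j$ to event $j+n$, call an index $i\in[j,j+n)$ *regular* if
$$|W_{i+1}-W_i-\eta h(G_i)|\le\sigma\quad\text{and}\quad\ell^\circ_y(W_i)\ge-\sigma n\ \text{ for every }y\text{ in batch }i.$$
The window is *$\sigma$-typical* if at most $\sigma n$ indices are not regular.

**Lemma 7 (Progress on typical windows).** *The following hold with constants independent of the initialization.*

*(a) There is $c_0>0$ such that, for each $\zeta>0$ and all sufficiently small $\sigma$, every $\sigma$-typical window with $n\ge1/\sigma$ satisfies (2).*

*(b) For each $\delta>0$, there is $c_1>0$ such that the following holds for all sufficiently small $\sigma$. If such a window has a unit vector $e$ with $\langle e,G_i\rangle\ge\delta$ at every regular index, then $\theta_{j+n}-\theta_j\ge c_1n$.*

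*Proof.* Choose $0<k_-\le k_+$ with $\eta\psi(G_i)A_i\in[k_-,k_+]$ always, and set $c_0=\mu/k_+$. Suppose (a) fails for some $\zeta$. Take violating windows with summable values of $\sigma$ and lengths $n\to\infty$, and shift each to start at index zero.

Let $X_n$ linearly interpolate $(W_i-W_0)/n$ at the times $i/n$. Write $i=\lfloor sn\rfloor$ and $k_n(s)=\eta\psi(G_i)A_i$. Along a subsequence, $X_n\to X$ uniformly, while $X_n'\to X'$ and $k_n\to k\in[k_-,k_+]$ weak-* in $L^\infty$.

Apply Lemma 6 to $\theta$ and to every $\ell^\circ_y$, with base point $W_0$ and scale $n$. After a further subsequence, the limits
$$\Theta(s)=\lim\frac{\theta_i-\theta_0}{n},\qquad R_y(s)=\lim\frac{\ell^\circ_y(W_i)}n$$
exist. Each $R_y$ is either identically $-\infty$, or is Lipschitz and nonpositive.

By the Borel–Cantelli lemma, for almost every $s$ the index $i$ is eventually regular. If $y$ occurs in batch $i$ for infinitely many $n$, then $R_y(s)=0$. This is a maximum of $R_y$, so its derivative there vanishes whenever it exists. Lemma 6 therefore gives $\langle\nabla\ell_y^\circ(W_i),X'(s)\rangle\to0$ for each such $y$, at almost every $s$. By (F2),
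$$G_i/A_i=\nabla\theta(W_i)+\sum_{\mathcal Y_+}\alpha_y\nabla\ell_y^\circ(W_i)-\sum_{\mathcal Y_-}\alpha_y\nabla\ell^\circ_y(W_i).$$
Hence $\langle G_i/A_i,X'(s)\rangle\to\Theta'(s)$ almost everywhere.

Regularity also gives $M^{-1}X_n'(s)=k_n(s)G_i/A_i+o(1)$. Thus $\langle M^{-1}X_n',X'\rangle-k_n\Theta'$ tends to zero boundedly and almost everywhere. Taking weak limits,
$$k\Theta'=\langle M^{-1}X',X'\rangle\ge\mu|X'|^2.$$
Integration and the Cauchy–Schwarz inequality yield $\Theta(1)\ge c_0|X(1)|^2$. The violating windows give $\Theta(1)\le c_0|X(1)|^2-\zeta$, a contradiction.

For (b), summing the steps gives $\langle e,M^{-1}(W_{j+n}-W_j)\rangle\ge(c\delta-C\sigma)n$. Apply (a) with small $\zeta$. □

**Lemma 8 (Atypical windows are rare).** *For each $\sigma\in(0,1)$, there are $c,C>0$ such that*
$$\mathbb P\big(\text{the window is not }\sigma\text{-typical, and }p_i\le e^{-\sigma n}\text{ throughout it}\mid\mathcal F_j\big)\le Ce^{-cn^2}.$$

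*Proof.* Choose $\tau$ with $\eta\omega(\tau)\le\sigma$. Flag index $i$ if its batch contains a response with $\ell_y^\circ(W_i)<-\sigma n$, or if $p_i\le e^{-\sigma n}$ and the next gap is short. By (F2) and (F3), each flag has conditional probability at most $Ce^{-\sigma n}$.

On the stated event, the number of irregular indices is at most one plus twice the number of flags. For large $n$, there are therefore at least $\sigma n/3$ flags. A union bound over their positions gives probability at most $2^n(Ce^{-\sigma n})^{\sigma n/3}$. Increasing $C$ covers small $n$. □

*Proof of Theorem 2.* Fix an integer $R\ge1$, and let $m$ be a large integer. Suppose $\theta_{j_2}<\theta_0-m$ for some $j_2\le Rm$. Let $j_1-1$ be the last earlier index with $\theta_{j_1-1}>\theta_0-m/2$.

The window from $j_1$ to $j_2$ loses at least $m/2-D\ge m/3$. Its length lies in $[m/(3D),Rm]$, so it violates (2) with $\zeta=1/(4R)$. Its accuracies are at most $e^{\theta_0-m/2}$. Apply Lemmas 7 and 8 with a sufficiently small $\sigma\le1/(4R)$, and sum over $j_1,j_2$. This gives
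$$\mathbb P\Big(\min_{j\le Rm}\theta_j<\theta_0-m\Big)\le C_Re^{-c_Rm^2}.$$

Now use (4) with $n=Rm$ and $t=e^{2m}$. We obtain $\mathbb P(T_\star>e^{2m})\le C_Re^{-cRm}$, where $c$ is the exponential rate of $N_\star$. Since $R$ is arbitrary, all moments are finite. □

## D The Recovery Law

Assume the hypotheses of Theorem 3(i) or (ii). All constants in the upper bounds are independent of $w_0$.

**Lemma 9 (Recovery from depth).** *There is $C_1$ such that every $r\ge1$ has a window length $n_r$ with*
$$\mathbb E\big[e^{-r(\theta_{j+n_r}-\theta_j)}\mid\mathcal F_j\big]\le2^{-r}\qquad\text{whenever }\theta_j\le-C_1n_r.$$
*In case (i), $n_r\le Cr$.*

*Proof.* Take $C_1\ge D+1$. A window of length $n$ starting at or below $-C_1n$ then has $p_i\le e^{-n}$ throughout, so Lemma 8 applies.

*Case (i).* We use a finiteness argument in the spirit of the perceptron cycling theorem (Block & Levin, 1970). Let $\phi(y_{<t},a)$ be the gradient of the logit of token $a$. Draw $\tilde y_t\sim\pi_w(\cdot\mid y_{<t})$ independently, and put
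$$V_y=\sum_t\big[\phi(y_{<t},y_t)-\phi(y_{<t},\tilde y_t)\big].$$
Then $\mathbb EV_y=\nabla\ell_y(w)$ and $\langle V_y,w\rangle=\ell_y(w)+S+O(1)$, where $S=-\sum_t\log\pi_w(\tilde y_t\mid y_{<t})\ge0$. There are finitely many token sequences, so $\mathbb P(S>n)\le Ce^{-n}$.

At a regular index, $G_i/A_i$ is the mean of $V=V_y-V_{y'}$, with $y$ and $y'$ drawn from the two weight vectors in (F2). This vector takes values in a fixed finite set $\mathcal V$. Regularity gives $\ell_y(W_i)-\ell_{y'}(W_i)\le\theta_i+\sigma n$. By (F1), outside probability $Ce^{-n}$,
$$\langle V,W_j\rangle\le\theta_j+C_2n.$$

Take $C_1>C_2$, making this negative. The convex hull of $\{v\in\mathcal V:\langle v,W_j\rangle<0\}$ omits zero. Since $\mathcal V$ has finitely many subsets, its distance from zero is at least a task-dependent constant $\mu'>0$. For large $n$, some unit vector $e$ therefore satisfies $\langle e,G_i\rangle\ge a_-\mu'/2$ at every regular index.

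Lemmas 7(b) and 8 bound the required expectation by $e^{-rc_1n}+Ce^{-cn^2+rDn}$. This is at most $2^{-r}$ for $n=\lceil C'r\rceil$ with $C'$ large.

*Case (ii).* By (F2) and Azuma's inequality, $\sum_i\langle u,G_i\rangle\ge a_-\gamma n/2$ outside probability $e^{-c_2n}$. Since $h$ is linear, this forces $|W_{j+n}-W_j|\ge cn$ on a typical window with small $\sigma$. Apply Lemma 7(a) with a sufficiently small $\zeta\le c_2/(2r)$. The expectation is at most
$$e^{-rcn}+e^{-c_2n+r\zeta n}+C_re^{-c_rn^2+rDn},$$
which tends to zero as $n\to\infty$. □

**Lemma 10 (Event count).** *We have $\mathbb P(J_\star>j)\le C\varepsilon^{-1}e^{-cj}$.*

*Proof.* First suppose $\theta_j>-C_1n_1$. Each $\langle u,G_i\rangle$ is bounded and has conditional mean at least $a_-\gamma$. It therefore exceeds $\delta=a_-\gamma/2$ with probability bounded below.

Take $\sigma$ from Lemma 7(b), choose $\tau$ with $\eta\omega(\tau)\le\sigma$, and fix a large $n$. The probability remains bounded below if we also require $\ell_y^\circ(W_i)\ge-\sigma n$ throughout the batch and a long next gap. With probability at least a constant $q>0$, these requirements hold at $n$ consecutive events. Only the first index can then be irregular, so $\theta$ rises by $c_1n$. For $n$ large enough, this reaches the target.

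Let $Z_k$ count the $l<k$ with $\theta_{ln_1}>-C_1n_1$. Let $Z$ count all such $l\ge0$ with $ln_1<J_\star$. The preceding argument gives $\mathbb P(Z>k)\le Ce^{-ck}$. By Lemma 9 and (F1),
$$2^k(2e^{Dn_1})^{-Z_k}e^{-\theta_{kn_1}}$$
is a supermartingale. Choose $\delta'>0$ with $(2e^{Dn_1})^{\delta'}\le\sqrt2$. On $\{J_\star>kn_1,\ Z\le\delta'k\}$, the supermartingale is at least $2^{k/2}e^{-\theta_\star}$. Hence
$$\mathbb P(J_\star>kn_1)\le Ce^{-c\delta'k}+2^{-k/2}e^{\theta_\star-\theta_0}.\qquad\square$$

*Proof of Theorem 3(i) and (ii).* Lemma 9 and Minkowski's inequality give
$$\|e^{-\theta_{j+n_r}}\|_r\le\tfrac12\|e^{-\theta_j}\|_r+e^{(C_1+D)n_r}.$$
Iterating and using (F1), we obtain $\|e^{-\theta_j}\|_r\le e^{Cn_r}(2^{-j/n_r}\varepsilon^{-1}+1)$.

A geometric variable has $L^r$ norm at most $Cr$ times its mean. By (F4), the Cauchy–Schwarz inequality, and Lemma 10,
$$\begin{aligned}\|T_\star\|_r&\le Cr\Big(\varepsilon^{-1}+\sum_{j\ge0}\|e^{-\theta_j}\|_{2r}\,\mathbb P(J_\star>j)^{1/(2r)}\Big)\\&\le Cr\,e^{Cn_{2r}}\big(n_{2r}\varepsilon^{-1}+r+\log(1/\varepsilon)\big).\end{aligned}$$
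This proves (ii). In case (i), it gives $\|\varepsilon T_\star\|_r\le e^{Cr}$. Markov's inequality with $r=\log t/(2C)$ gives the tail bound for large $t$, and increasing the prefactor covers all $t\ge1$. □

*Proof of Theorem 3(iii).* Choose linearly independent $f_1,f_2$ with $\langle f_1,Mf_2\rangle<0$, by perturbing $f_2=-f_1$. Use one correct response with logit zero and two incorrect responses with logits $-\langle f_i,w\rangle$. The task is separable because $\nabla\theta\in\operatorname{conv}\{f_1,f_2\}$. Also $\theta(w)\le\langle f_1,w\rangle$. Start with $\langle f_1,w_0\rangle$ sufficiently far below $\theta_\star$.

Require the first $n$ events to be singletons whose failures all equal the second incorrect response, each followed by a long gap. Event $j$ meets this requirement with conditional probability at least $e^{-C(j+1)}$, so the path has probability at least $e^{-Cn^2}$.

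For large $\tau$, each step after the first lowers $\langle f_1,w\rangle$ by a fixed amount. The target is avoided, and for large $n$ the next wait exceeds $e^{cn}$ with probability at least $1/2$. Take $n$ proportional to $\log t$. □

## E Rigidity of the Impulse Response

*Proof of Proposition 4.* A *reversal* is a nonempty finite family $(f_i)$ with weights $\lambda_i\ge0$ such that $\langle f_i,\sum_j\lambda_jh(f_j)\rangle<0$ for every $i$. We first show that the absence of reversals implies (1).

For a nonzero subspace $E$, let $P_E$ be the orthogonal projection. On the unit sphere of $E$, the straight-line homotopy between $P_Eh$ and the identity never vanishes. A degree argument therefore shows that
$$P_Eh(E)\text{ meets every open ray of }E.\tag{7}$$

*Hyperplanes.* Fix $v\ne0$. The convex cone generated by $\{h(g):\langle g,v\rangle>0\}$ omits $-v$, since otherwise there would be a reversal. It therefore lies in a closed half-space. By continuity, some unit vector $N_v$ satisfies $\langle h(g),N_v\rangle\ge0$ whenever $\langle g,v\rangle\ge0$.

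By (7), the half-spaces for $v$ and $-v$ cover $\mathbb R^d$. Hence $N_{-v}=-N_v$ and $h(v^\perp)\subset N_v^\perp$. Applying (7) to $v^\perp$ shows that the projection from $N_v^\perp$ to $v^\perp$ is surjective, and thus injective. In particular, $v\notin N_v^\perp$.

*Subspaces.* Put $E'=\operatorname{span}h(E)$. If $0\ne v\in E^\perp$, then $E'\subset N_v^\perp$, so $v\notin E'$. Thus $P_E$ is injective on $E'$. By (7), $\dim E'=\dim E$ and $h(E)$ meets every open ray of $E'$. Consequently $h$ induces a continuous map $\hat h$ of real projective space that sends each projective subspace onto one of equal dimension.

*Injectivity.* Suppose $\hat h(a)=\hat h(b)=y$ with $a\ne b$. Since $d\ge3$, some projective plane $\Pi$ contains the line $ab$. Identify $\Pi\setminus ab$ with $\mathbb R^2$ so that horizontal lines pass through $a$ and vertical lines pass through $b$.

On the open set $\{x\in\mathbb R^2:\hat h(x)\ne y\}$, the line joining $y$ to $\hat h(x)$ equals both $\hat h(ax)$ and $\hat h(bx)$. It is constant along horizontal and vertical segments in that set. It is therefore locally constant and takes countably many values. Together with $\hat h(ab)$, countably many lines then cover the plane $\hat h(\Pi)$, which is impossible.

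*Linearity.* The fundamental theorem of projective geometry states that, for $d\ge3$, a bijection of $\mathbb{RP}^{d-1}$ sending lines onto lines is induced by an invertible matrix $M$ (Artin, 1957). Hence $h(g)=\psi(g)Mg$, with $\psi$ continuous and nonzero on the connected set $\mathbb R^d\setminus\{0\}$. Changing the sign of $M$ if necessary gives (1).

*Normalization.* If (1) fails, a reversal therefore exists. Choose one with the fewest vectors, and put $Q_{ij}=\langle f_i,h(f_j)\rangle$. We use the inverse-sign property of almost semimonotone matrices (Tsatsomeros & Wendler, 2019), whose short proof follows.

The convex cone $\{\lambda:Q\lambda<0\}$ meets the nonnegative orthant and, by minimality, misses its boundary. It thus lies in the open orthant. The cone is invariant under adding $\ker Q$, so $Q$ is invertible and $-Q^{-1}\mathbf1>0$.

Normalize this vector to a probability vector $\lambda$. Then $v=\sum_i\lambda_ih(f_i)$ has the same negative inner product with every $f_i$. Take $u=-v/|v|$ and $\beta=|v|$. □

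## F A Separable Task with Infinite Mean Cost

### F.1 Construction and mean displacement

The map $\tilde h(g)=h(a_1g/B)$ satisfies (O1) with adjusted $c_h,C_h$, and does not have the form (1). Apply Proposition 4 to it. Write $w=xu+z$ with $z\perp u$.

Set $\delta=\kappa/16$, noting that $\kappa\le1$. Choose a finite $\delta/2$-net $\mathcal N$ of the unit sphere of $u^\perp$, and fix $e_0\in\mathcal N$. For a small $\rho>0$ and then a large $L$, use the following responses.

| Response | Reward | Logit |
|---|---|---|
| Ordinary solution $i$ | 1 | $\langle f_i,w\rangle+\log\lambda_i$ |
| Shortcut | 1 | $\gamma x+L^2(\langle e_0,z\rangle-4\rho)$ |
| Blank | 0 | $0$ |
| Wall $e\in\mathcal N$ | 0 | $L(\langle e,z\rangle-\rho)$ |

Both class-conditional laws depend only on $z$, and $\langle u,\nabla\theta\rangle=\gamma$. The task is therefore separable.

Let $\chi$ be the log-odds of the shortcut among correct responses:
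$$\chi=L^2(\langle e_0,z\rangle-4\rho)-\log\sum_i\lambda_ie^{\langle f_i,z\rangle}.$$
Let $\vartheta=\theta-\log(1+e^{-\chi})$ be its log-odds against the incorrect responses. The functions $\theta,\chi,\vartheta$ have bounded first and second derivatives. Define
$$U=x+\frac{4|z|^2}{\kappa\rho},\qquad \chi_-=-7\rho L^2.$$

A *draw* is the mixed group of a singleton event. Let $g$ be the feature vector of its correct response minus the mean feature vector of its $K-1$ failures. Then $h(G_j)=\tilde h(g)$ and $\mathbb Eg=\nabla\theta$. Put $b(w)=\mathbb E\tilde h(g)$.

A wall is *facing* if $|z|\ge\rho/2$ and $|e-\hat z|\le\delta$, where $\hat z=z/|z|$. We distinguish three kinds of draws.

- A *plain draw* has an ordinary solution and only blanks as failures.
- A *wall draw* has an ordinary solution and at least one wall, with all its walls facing.
- A *shortcut draw* contains the shortcut.

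**Lemma 11.** *There are $\rho,L,c_3>0$ such that:*

1. *$\langle\nabla U,b\rangle\le-c_3$ when $|z|\le3\rho$.*
2. *$\langle z,b\rangle\le-c_3$ when $2\rho\le|z|\le3\rho$.*
3. *$\langle\nabla\theta,b\rangle\ge c_3$ when $\chi\notin[\chi_-,L]$.*
4. *When $\chi<\chi_-$, wall draws have probability at least $1/2$, and each satisfies $\langle\nabla\theta,\tilde h(g)\rangle\ge c_3$.*
5. *At every $w$, each shortcut draw satisfies $\langle\nabla\chi,\tilde h(g)\rangle\ge c_3$ and $\langle\nabla\vartheta,\tilde h(g)\rangle\ge c_3$.*

*Proof.* If $e$ is a unit vector, $t,t'>0$, $|g-te|\le2\delta t$, and $|v-t'e|\le4\delta t'$, then (O1) gives
$$\langle v,\tilde h(g)\rangle\ge\big(\kappa(1-2\delta)-6\delta\big)t'|\tilde h(g)|\ge\tfrac\kappa2t'|\tilde h(g)|.\tag{8}$$

*Plain draws.* On $|z|\le3\rho$, the mean of $\tilde h(g)$ conditional on a plain draw is $-\beta u+O(\rho)$, independently of $L$. Also $|\nabla U|\le1+24/\kappa$ and $\langle\nabla U,u\rangle=1$. Fix $\rho$ so small that the conditional mean of $\langle\nabla U,\tilde h(g)\rangle$ is at most $-\beta/2$.

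*Negligible draws.* Now let $L\to\infty$, and call a probability negligible if it is $O(e^{-cL})$ uniformly on the stated region. Since $|\tilde h(g)|$ and $|\nabla\theta|$ are $O(L^2)$, negligible draws contribute $o(1)$ to assertions 1–3.

Non-facing walls are negligible everywhere. If $|z|<\rho/2$, their logits are below $-L\rho/2$. Otherwise they lie at least $3L\rho\delta^2/16$ below the logit of the wall nearest to $\hat z$. Blanks are negligible when $|z|\ge2\rho$, because that wall then has logit at least $3L\rho/4$.

The shortcut is negligible when $\chi\le-L$, and ordinary solutions are negligible when $\chi\ge L$. For large $L$, $|z|\le3\rho$ implies $\chi\le-L$. Likewise, $\chi<\chi_-$ implies both $\chi\le-L$ and $|z|>2\rho$.

*Wall draws.* A wall draw with $m$ walls has $|g+t\hat z|\le2\delta t$ for $t=mL/(K-1)$, and $|\tilde h(g)|\ge c_h$. By (8),
$$\langle z,\tilde h(g)\rangle\le-\tfrac{\kappa\rho}4|\tilde h(g)|,\qquad\langle\nabla U,\tilde h(g)\rangle\le-|\tilde h(g)|.$$
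On $|z|\le3\rho$, only plain and wall draws are non-negligible, which proves assertion 1. If also $|z|\ge2\rho$, only wall draws remain, which proves assertion 2.

When $\chi<\chi_-$, only draws with an ordinary solution and $K-1$ facing walls remain. Hence $|\nabla\theta+L\hat z|\le4\delta L$. Inequality (8) proves assertion 4 and this part of assertion 3.

*Shortcut draws.* These have $g=L^2e_0+O(L)$. The same expansion holds everywhere for $\nabla\chi$ and $\nabla\vartheta$, and for $\nabla\theta$ when $\chi>L$. Inequality (8) proves the remaining assertions. □

The task is now fixed. The next lemma connects $b$ to the optimizer with its memory retained.

**Lemma 12.** *Let $V$ have bounded first and second derivatives. There are $p_\circ,\eta_0,c,C>0$ such that, for all $\eta\le\eta_0$ and all $j,n$, with conditional probability at least $1-Ce^{-cn}$ given $\mathcal F_j$,*
$$\Big|V(W_{j+n})-V(W_j)-\eta\sum_{i=j}^{j+n-1}\langle\nabla V,b\rangle(W_i)\Big|\le\frac{c_3\eta n}4+C\eta\,\#\{j\le i<j+n:p_i>p_\circ\}.$$

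*Proof.* Let $s_i$ indicate that the gap before event $i+1$ is short. Taylor's theorem and (F1) give
$$V(W_{i+1})-V(W_i)=\eta\big[\langle\nabla V(W_i),h(G_i)\rangle+O(\eta+\omega(\tau)+s_{i-1}+s_i)\big].$$
By (F3), $\mathbb E[h(G_i)\mid\mathcal F_i]=b(W_i)+O(p_i)$ and $\mathbb E[s_i\mid\mathcal F_i]\le\min\{1,C\tau p_i\}$. All constants are uniform for $\eta\le1$.

Choose $\tau$ large, and then $p_\circ$ and $\eta_0$ small. Apply Azuma's inequality to the centered sums of $s_i$ and of $\langle\nabla V(W_i),h(G_i)\rangle$. The single term $s_{j-1}$ is absorbed for large $n$, and increasing $C$ covers small $n$. □

We use Lemma 12 with common constants for $\theta$, $U$, and $|z|^2/2$. In the last two, the quadratic term is smoothly cut off outside $|z|\le3\rho$.

### F.2 The lower tail bound

*Proof of Theorem 5(ii).* On $|z|\le3\rho$, we have $\theta=\gamma U+O(1)$. Call a point *trapped* if $|z|\le5\rho/2$ and $U\le U_0$. Choose $U_0$ so negative that $p<\min\{p_\circ,p_\star\}$ within distance $\rho/2$ of every trapped point.

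Use windows of $n=\lfloor\rho/(4\eta H)\rfloor$ events. The parameter moves at most $\rho/4$ in a window. Start from a trapped point, and suppose the estimates of Lemma 12 hold for $U$ and $|z|^2/2$.

By Lemma 11(1), $U$ falls by at least $c_4=c_3\rho/(8H)$ for small $\eta$. If initially $|z|\le9\rho/4$, then finally $|z|\le5\rho/2$. Otherwise the whole window lies in $2\rho\le|z|\le3\rho$, and $|z|$ decreases by Lemma 11(2). Thus the endpoint is trapped, with $U$ lower by $c_4$, outside conditional probability $q\le Ce^{-c'/\eta}$.

Let $p'$ be the accuracy at the first trapped point. With probability at least $(1-q)^k$, the run completes $k$ such windows without activation and ends at accuracy at most $Cp'e^{-\gamma c_4k}$. Take $k=\lceil C'(1+\log t)\rceil$ with $C'$ large. By (F3), the next wait exceeds $t/p'$ with probability at least $3/4$. By (F1), the target is not reached during that wait. For a fixed $c<c'$ and all small $\eta$, the remaining cost therefore exceeds $t/p'$ with probability at least
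$$\tfrac34(1-q)^k\ge\tfrac12t^{-\xi},\qquad\xi=e^{-c/\eta},\quad t\ge1.\tag{9}$$

Initialize at the point $w_0=x_0u$ with accuracy $\varepsilon$. For small $\varepsilon$ this point is trapped, and (9) gives $c_\eta=1/2$.

For any other $\varepsilon<p_\star$, choose an index sequence in which $i$ occurs $l\lambda_i+O(1)$ times among the first $l$ terms. Require the first $k$ events to be singletons with plain draws using these indices. Require every adjacent gap to have length at least $\tau'$, where $k\omega(\tau')\le1$. This has positive probability, and (3) gives
$$W_l=w_0-l\eta\beta u+O(\eta)\qquad(l\le k).$$
For small $\eta$, the path avoids the target. For large $k$, it ends at a trapped point with accuracy below $\varepsilon$. Applying (9) there completes the proof. □

### F.3 The event count remains light-tailed

*Proof of Theorem 5(i).* Fix $\eta$ small and $\tau$ large. By Taylor's theorem and (F1), a draw between two long gaps then realizes the gains in Lemma 11(4)–(5) as actual increments of at least $c_3\eta/2$. Constants below may depend on $\eta$ and $p_\star$. Define
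$$\mathcal E=\{\chi_-\le\chi\le L\}\cup\{p>p_\circ\}.$$

We claim that there are $m$ and $q'>0$ with the following property. Whenever $j<J_\star$ and $W_j\in\mathcal E$, the run reaches $J_\star$ with at most $m$ visits to $\mathcal E$ from index $j$ onward, with conditional probability at least $q'$.

To prove this, require a long gap after event $j$. Require each later event before $J_\star$ to be a singleton followed by a long gap, with draws prescribed in two phases.

*Wall phase.* This phase occurs only if $\chi(W_j)<\chi_-$, in which case $p_j>p_\circ$. Require wall draws for as long as $\chi<\chi_-$. Each raises $\theta$ by a fixed amount, so only boundedly many occur before $J_\star$. By (F3) and Lemma 11(4), each requirement has probability bounded below.

*Shortcut phase.* Afterwards, require shortcut draws. At the start of this phase, $\chi\ge\chi_--C$. Both $\chi$ and $\vartheta$ then rise by a fixed amount per event, and $\theta-\vartheta$ stays bounded. Consequently the target is reached, and only boundedly many indices before it lie in $\mathcal E$.

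The sums $\sum p_i$ and $\sum e^{-\chi(W_i)}$ over this phase are bounded by geometric series, uniformly in $W_j$. By (F3), the requirements at event $i$ hold with conditional probability at least $\exp[-C(p_i+e^{-\chi(W_i)})]$.

The product of all these conditional lower bounds is therefore at least some $q'>0$ along every prescribed path. Given $W_j$, the paths have bounded length, so backward induction proves the claim.

Let $Z$ be the number of visits to $\mathcal E$ before $J_\star$. The claim gives $\mathbb P(Z>km)\le(1-q')^k$. On $\{J_\star>n,\ Z\le\delta'n\}$, Lemmas 11(3) and 12 give, outside probability $Ce^{-cn}$,
$$\theta_n-\theta_0\ge\eta n\big(\tfrac34c_3-C\delta'\big).$$
For small $\delta'$ and large $n$, this contradicts $\theta_n<\theta_\star$. Hence $J_\star$ has an exponential tail. The bounds $N_\star\le J_\star$ and $T_\star\le t_{J_\star}$ finish the proof. □
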